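# Asymptotically Exact Minimax Regret for LQG Control with Sparse Oblivious Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who acts at only $k$ of $T$ time steps can hide in the ordinary noise of a control loop. We determine what such an adversary costs the best causal controller. The setting is steady-state linear quadratic Gaussian (LQG) control with nondegenerate innovations. The adversary fixes in advance $k$ state or sensor disturbances of norm at most $\hat w$, and regret is measured against a controller that knows them. Assume that the disturbance channel has a stable causal left inverse, or that $k$ is bounded and every disturbance affects the measurement immediately. We prove that as $T/k\to\infty$, uniformly in $\hat w$, the minimax regret is $1+o(1)$ times the value of a noise-free game. In this game the controller may not react until the attack has put energy $2\log(T/k)$ into the Kalman innovations. For sensor attacks of unlimited size, this gives an explicit leading constant. We also show, with no invertibility assumption, that the standard LQG controller is asymptotically minimax when $\hat w^2=o(\log(T/k))$, even among controllers that are told the disturbance values.

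## I. Introduction

Attacks on cyber-physical systems are often modeled as sparse across sensors [1]. Pfrommer and Sojoudi [2] instead studied linear quadratic control under disturbances that are sparse in time. They bounded the regret of the standard, "blind" controller by a quadratic function of the number and size of the disturbances. They also introduced a disturbance-aware controller, which knows the disturbance values and a prior on their times, and showed that it approaches the blind controller as disturbances become rare. Two questions remain. Can any controller improve on the blind one when the times are adversarial? If so, what is the best possible regret? We answer both to first order when the loop also carries Gaussian noise, the second under an invertibility assumption.

Regret against a clairvoyant controller is well understood for other disturbance classes. The offline policy is characterized in [3], the value of previews in [4], and the optimal regret under an energy constraint in [5]. The work [6] combines stochastic noise with a norm-constrained adversary. None of these models limits the number of attack times, which is the source of the logarithmic threshold in our results.

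Research on stealthy attacks maximizes damage subject to a constraint on detectability. Examples are the output-to-output gain [7] and the relative entropy tradeoffs of [8]. The permitted level of detectability is a parameter of those problems. Our adversary has no such constraint, and our controller is not required to use a detector. A stealth constraint, with a specific threshold, emerges from the minimax problem.

Fault detection offers tests for jumps at unknown times [9], parity checks [10], and sharp bounds on detection delay [11]. Robust filtering under randomly located outliers was studied in [12] for a known outlier distribution. The strongest guarantees we know for arbitrary outlier values are those of Chen, Koehler, Moitra and Yau [13]. They allow adaptive values and a constant corruption rate, but require random attack times and do not identify the leading constant. Our adversary is oblivious, but it chooses the times and may attack in bursts.

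The closest precedent is statistical. Donoho, Johnstone, Hoch and Stern [14] showed that estimating a $k$-sparse vector of length $T$ in standard Gaussian noise has minimax risk $(2+o(1))k\log(T/k)$. Magnitude constraints are treated in [15]. That problem separates across coordinates. In a control loop, attacks can mask one another, their effects persist, and the offline policy acts before they arrive. Our game accounts for these interactions.

### A. Notation

Sequences are indexed by $\mathbb Z$ and extended by zero. For a sequence $d$, $\|d\|$ is its $\ell_2$ norm and $|d|$ is the number of nonzero entries. We write $\|d\|_I$ and $\|d\|_{\le t}$ for the norm restricted to the indicated times, and $d^I$ for the restriction to an interval $I$. Operators carry the induced norm. A matrix is *stable* if its spectral radius is below one.

The symbols $O(\cdot)$ and $\lesssim$ hide constants that depend only on the system, and on $\bar k$ under Assumption 2(b). The letters $c,c_0$ denote positive constants of this kind.

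## II. Problem Statement

Consider, for $t=1,\dots,T$,

$$
x_t=Ax_{t-1}+Bu_{t-1}+Gd_t+\omega_t,\qquad y_t=Cx_t+Hd_t+v_t,
$$

with $x_t\in\mathbb R^n$ and $d_t\in\mathbb R^q$. The variables $x_0\sim\mathcal N(0,\Sigma)$, $\omega_t\sim\mathcal N(0,\Omega)$ and $v_t\sim\mathcal N(0,V)$ are independent. The disturbance $d$ is deterministic. It is *admissible* if $|d|\le k$ and $\|d_t\|\le\hat w$ for all $t$, where $k\geq 1$.

A policy $\pi$ chooses $u_t$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. It may depend on $k,\hat w,T$. Its cost is

$$
J(\pi,d)=\mathbb E\Big[x_T^\top Px_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big],\qquad Q\succeq0,\ R\succ0 .
$$

**Assumption 1.** The regulator and the filter are in steady state, in the following sense.

- With $M=R+B^\top PB$ and $K=M^{-1}B^\top PA$, we have $P=Q+A^\top PA-K^\top MK\succeq0$, and $A-BK$ is stable.
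- With $\Pi=A\Sigma A^\top+\Omega$, the matrix $S=C\Pi C^\top+V$ is positive definite. With $L=\Pi C^\top S^{-1}$, we have $\Sigma=\Pi-LC\Pi$, and $F=A-LCA$ is stable.

This includes state feedback with $\Omega\succ0$, where $C=L=\mathrm{Id}$ and $V=\Sigma=0$. It excludes the exactly noiseless model of [2].

We consider the three policies of [2] together with the minimax policy.

1. The **optimal offline policy** knows $d$ but not the Gaussian noise. It defines the regret $\operatorname{Reg}(\pi,d)=J(\pi,d)-\inf_{\pi'}J(\pi',d)$.
2. The **blind policy** is the LQG controller designed for $d=0$. Its largest regret over admissible $d$ is $\mathcal R^{b}$.
3. A **disturbance-aware policy** is told the ordered list of nonzero values of $d$. The adversary picks the list, the controller picks a policy, and the adversary then picks the times. The resulting regret is $\mathcal R^{da}$.
4. The **minimax policy** has no side information. The minimax regret is $\mathcal R=\inf_\pi\sup_d\operatorname{Reg}(\pi,d)$.

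Clearly $\mathcal R^{da}\le\mathcal R\le\mathcal R^b$.

### A. Contributions

Section III defines a noise-free game with value $\Gamma(k,\hat w,E)$, which does not involve the horizon. Section IV proves that, under Assumption 1 and the invertibility condition in Assumption 2,

$$
\mathcal R=(1+o(1))\,\Gamma\big(k,\hat w,2\log(T/k)\big)\qquad\text{as }T/k\to\infty .
$$

The lower bound covers all nonlinear and randomized policies. The upper bound is attained by a policy that modifies LQG control only after an alarm.

Section V evaluates the game in two regimes. For $\hat w^2=o(\log(T/k))$, the three regrets above are asymptotically equal under Assumption 1 alone. For unbounded sensor attacks, under Assumption 2, the regret is an explicit multiple of $\log(T/k)$. In that case knowing the attack values gains nothing to first order, while knowing their times removes the logarithm.

## III. The Dead-zone Game

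We first rewrite regret as a prediction error. We then construct a crude estimator of $d$ and define the game.

### A. Regret structure

The blind Kalman filter and its normalized innovation are given by $\hat x_0=0$ and

$$
\nu_t=S^{-1/2}\big(y_t-C(A\hat x_{t-1}+Bu_{t-1})\big),\qquad
\hat x_t=A\hat x_{t-1}+Bu_{t-1}+LS^{1/2}\nu_t .
$$

Write $u_t=-K\hat x_t-M^{-1/2}a_t$. Given the seed, $y_1,\dots,y_t$ and $\nu_1,\dots,\nu_t$ determine each other. A policy is therefore a causal rule for choosing $a$ from $\nu$, and the blind policy is $a=0$.

With $\xi_t=0$ for $t\le0$, define

$$
\begin{aligned}
(\Phi d)_t&=S^{-1/2}\big(CA\xi_{t-1}+(CG+H)d_t\big),\\
\xi_t&=A\xi_{t-1}+Gd_t-LS^{1/2}(\Phi d)_t=F\xi_{t-1}+(G-LCG-LH)d_t,
\end{aligned}\tag{1}
$$

and

$$
(\Psi^cd)_t=M^{1/2}K\xi_t,\qquad (\Psi^ad)_t=M^{-1/2}B^\top r_t,\qquad
r_t=\sum_{j>t}\big((A-BK)^\top\big)^{j-t-1}PGd_j .
$$

We call $\Phi d$ the *signature* of $d$. The operator $\Psi=\Psi^c+\Psi^a$ has a causal part and an anticipatory part.

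**Lemma 1.** *Under Assumption 1, $\nu=\Phi d+z$, where the $z_t$ are independent standard Gaussian vectors that depend on neither $\pi$ nor $d$. Moreover,*

$$
\operatorname{Reg}(\pi,d)=\mathbb E\sum_{t=0}^{T-1}\|a_t-(\Psi d)_t\|^2. \tag{2}
$$

*Proof.* This is the usual completion of squares; compare [3], [4]. The Kalman filter that knows $d$ satisfies

$$
X_t=AX_{t-1}+Bu_{t-1}+Gd_t+LS^{1/2}z_t,\qquad X_0=0 .
$$

Its normalized innovations $z_t$ have the stated properties, and $x_t-X_t\sim\mathcal N(0,\Sigma)$ is independent of $z_1,\dots,z_t$ and the seed. Subtracting the two filters gives $X_t-\hat x_t=\xi_t$ and $\nu-z=\Phi d$.

Replacing $x$ by $X$ changes the cost by a constant. Put $\varphi_t(X)=X^\top PX+2X^\top(A-BK)^\top r_t$. The Riccati equation and the identity $r_t=PGd_{t+1}+(A-BK)^\top r_{t+1}$ give

$$
\begin{aligned}
&\mathbb E\big[X_t^\top QX_t+u_t^\top Ru_t+\varphi_{t+1}(X_{t+1})-\varphi_t(X_t)\big]\\
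&\qquad=\mathbb E\big\|M^{1/2}(u_t+KX_t)+M^{-1/2}B^\top r_t\big\|^2+\text{const},
\end{aligned}
$$

where the constant does not depend on the policy. The vector inside the norm is $(\Psi d)_t-a_t$, and a policy that knows $d$ can make it vanish. Summing over $t$ and using $r_T=0$ proves (2). If some $u_t$ is not square integrable, both sides of (2) are infinite. ∎

Fix $\rho\in(0,1)$ larger than the spectral radii of $F$ and $A-BK$. The kernels of $\Phi$ and $\Psi$ are $O(\rho^{|t-j|})$, so both operators are bounded. If an operator $\mathcal K$ has such a kernel, and the kernel vanishes whenever $|t-j|<\Delta_j$, then

$$
\|\mathcal Kh\|^2\lesssim\sum_j\rho^{\Delta_j}\|h_j\|^2. \tag{3}
$$

Indeed, the kernel is $O(\rho^{|t-j|/2}\rho^{\Delta_j/2})$, and Young's inequality applies.

### B. Estimating the disturbance

**Assumption 2.** One of the following holds.

- **(a)** $\Phi$ has a causal time-invariant left inverse $\Theta$ with summable impulse response.
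- **(b)** $CG+H$ has full column rank, and $k\le\bar k$ for a fixed $\bar k$.

Case (a) is a minimum-phase condition. It holds for state feedback with $H=0$ and $G$ of full column rank, since then $\Phi=\Omega^{-1/2}G$. It also holds for sensor attacks ($G=0$, $H$ of full column rank) when $A$ is stable, because (1) then recovers $\xi$ and $d$ stably from $\Phi d$. Case (b) covers boundedly many sensor attacks on unstable plants.

**Lemma 2.** *Under Assumptions 1 and 2, every $h$ supported on positive times with $|h|\le k$ satisfies $\|h\|_{\le t}\lesssim\|\Phi h\|_{\le t}$. There is also a causal estimator $\tilde d$, computed from $\nu$, whose error $\eta=\tilde d-d$ satisfies*

$$
\mathbb P\big(\|\eta\|_I^2>c_0(|I|+x)\big)\le e^{-x} \tag{4}
$$

*for every interval $I$, every $x\ge0$, and every $d$ with $|d|\le k$.*

*Proof.* In case (a), the first claim follows from the causality of $\Theta$. Take $\tilde d=\Theta\nu$. Then $\|\eta\|_I=\|\Theta z\|_I$ is a $\|\Theta\|$-Lipschitz function of $z$ with second moment $O(|I|)$. Gaussian concentration gives (4).

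In case (b), multiply the transfer function of $\Phi$ by $\det(\mathrm{Id}-\lambda F)=\sum_ip_i\lambda^i$, where $\lambda$ is the delay. This gives matrices $N_i$ with

$$
\sum_{i=0}^np_i(\Phi h)_{t-i}=\sum_{i=0}^nN_ih_{t-i},
$$

and $N_0=S^{-1/2}(CG+H)$ is injective. Let $|h|\le2\bar k$ and $n_1=(2\bar k+1)n$. The $n_1$ times preceding $t$ contain $n$ consecutive zeros of $h$. Solving the recurrence forward from these zeros yields

$$
\|h_t\|\lesssim\|\Phi h\|_{[t-n_1,t]}.
$$

Squaring and summing proves the first claim.

Now choose a $k$-sparse sequence on $[1,t]$ whose signature is closest to $\nu$ on $[t-n_1,t]$, and let $\tilde d_t$ be its entry at time $t$. On this window its signature is within $2\|z\|_{[t-n_1,t]}$ of $\Phi d$. Hence $\|\eta_t\|\lesssim\|z\|_{[t-n_1,t]}$. Summing squares over $I$ and applying Gaussian concentration gives (4). ∎

### C. The game

A *pattern* is a finitely supported sequence on the positive integers. Fix $E\in[0,\infty]$. A time $t\in\mathbb Z$ is *silent* for a pattern $d$ if $\|\Phi d\|_{\le t}^2\le E$, and *loud* otherwise.

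The adversary chooses a finite list of patterns $d^1,d^2,\dots$ with at most $k$ nonzero entries in total, each of norm at most $\hat w$. The patterns are played as separate episodes, without noise. A *strategy* chooses $a^j_t$ as a function of $j,t,d^1,\dots,d^{j-1}$ and the entries of $d^j$ up to time $t$. It must choose $a^j_t=0$ at silent times. The value of the game is

$$
\Gamma(k,\hat w,E)=\inf_{\text{strategies}}\ \sup_{\text{lists}}\ \sum_j\|a^j-\Psi d^j\|^2 .
$$

For a finitely supported distribution $\mu$ on lists, let $\Gamma(\mu,E)$ be the least expected loss. It is attained by playing the conditional mean of $(\Psi d^j)_t$ at loud times, and zero on histories of probability zero.

The natural scale of the loss per attack is

$$
\Lambda=\hat w^2\ \text{ if }\Psi^a\ne0,\qquad \Lambda=\min\{\hat w^2,E\}\ \text{ if }\Psi^a=0 .
$$

We allow $\hat w=\infty$ only when $\Psi^a=0$ and $E<\infty$.

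**Lemma 3.** *Under Assumption 1 the following hold.*

1. *$\Gamma$ is nondecreasing in $\hat w$ and $E$, and $\Gamma(k,\alpha\hat w,\alpha^2E)=\alpha^2\Gamma(k,\hat w,E)$ for $\alpha>0$.*
2. *If $\Psi^a=0$, playing $(\Psi d^j)_t$ at all loud times is optimal against every list.*
3. *$\Gamma(k,\hat w,E)=\sup_\mu\Gamma(\mu,E)$. Point masses suffice if $\Psi^a=0$ or $E=\infty$.*
4. *If $\Psi\ne0$, then $\Gamma(k,\hat w,E)\gtrsim k\Lambda$.*
5. *Under Assumption 2, $\Gamma(k,\hat w,E)\lesssim k\Lambda$ and $\sqrt{\Gamma(k,\hat w,E)}\le\sqrt{\Gamma(k,\hat w,0)}+O(\sqrt{kE})$.*

*Proof.* Items 1 and 2 follow from the definition. So does item 3 when $\Psi^a=0$ or $E=\infty$.

For the rest of item 3, the inequality $\ge$ is clear. Let $\hat w<\infty$ and $\beta>\sup_\mu\Gamma(\mu,E)$, and fix a finite family of lists. The real vectors that dominate the loss vector of some strategy on this family form a nonempty convex set. If this set missed $(\beta,\dots,\beta)$, a separating hyperplane would give a prior $\mu$ under which every strategy with finite losses has expected loss at least $\beta$. The conditional mean strategy contradicts this. Thus some strategy has loss at most $\beta$ on the whole family.

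All targets $(\Psi d^j)_t$ lie in a ball of radius $O(\hat w)$, so we may confine the actions to that ball. The set of strategies is then compact in the product topology, and each loss is lower semicontinuous. By the finite intersection property, one strategy has loss at most $\beta$ on all lists.

For item 4, use $k$ episodes, each with one impulse at time $1$. If $\Psi^a\ne0$, a suitable impulse of norm $\hat w$ causes loss $\gtrsim\hat w^2$ at the silent times $t\le0$. Otherwise, a suitable impulse of norm $\min\{\hat w,\sqrt E/(1+\|\Phi\|)\}$ stays silent forever and causes loss $\gtrsim\Lambda$.

For item 5, Lemma 2 shows that the entries of a pattern at its silent times have total norm $O(\sqrt E)$. The first bound follows from item 2 and from the zero strategy, whose loss is $O(k\hat w^2)$. For the second, delete these entries as they arrive and apply a strategy for $E=0$ to what remains. The resulting strategy plays zero at silent times. At most $k$ patterns are nonzero, so the targets change by $O(\sqrt{kE})$ in norm. ∎

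## IV. Minimax Regret

We now state the main result. Its proof combines a lower bound and an upper bound, which are established in the two subsections. From here on, $E=2\log(T/k)$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\mathcal R=(1+o(1))\,\Gamma\big(k,\hat w,2\log(T/k)\big)\qquad\text{as }T/k\to\infty,
$$

*uniformly over $\hat w\in(0,\infty)$ and over the $k$ allowed by Assumption 2. If $\Psi^a=0$, this also holds for $\hat w=\infty$, and it holds with $\mathcal R^{da}$ in place of $\mathcal R$.*

*Proof.* If $\Psi=0$, all quantities vanish. Otherwise, take any parameter sequence with $T/k\to\infty$. It suffices to prove the claim along a subsequence. We may therefore assume that $k$ is constant or tends to infinity, and that

$$
w'=\hat w/\sqrt\Lambda\to w_*\in[1,\infty],\qquad E'=E/\Lambda\to E_*\in[0,\infty].
$$

Put $\gamma(w,e)=\Gamma(k,w,e)/k$ if $k$ is constant, and $\gamma(w,e)=\sup_j\Gamma(j,w,e)/j$ otherwise. In the latter case Assumption 2(a) holds, so Lemma 3 applies uniformly in $j$. Note that $w_*=\infty$ forces $\Psi^a=0$ and $E_*=1$, while $E_*=0$ forces $\Psi^a\neq0$. Hence $\gamma_*=\gamma(w_*,E_*)$ is finite and positive.

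We have

$$
\Gamma(k,\hat w,E)\le k\Lambda\,\gamma(w',E')\le k\Lambda(\gamma_*+o(1)). \tag{5}
$$

The last step uses Lemma 3(1) if $E_*>0$, and Lemma 3(5) if $E_*=0$.

Fix $\varepsilon\in(0,1)$. By Lemma 3(3), there are a budget $k_0$, finite numbers $w_0\le w_*$ and $E_0\le E_*$, and a prior $\mu$ on lists with parameters $(k_0,w_0)$ such that $\Gamma(\mu,E_0)\ge k_0(\gamma_*-\varepsilon)$. Here $k_0=k$ if $k$ is constant. If $E_*=\infty$, we take $E_0$ larger than every signature energy in the support of $\mu$.

Eventually $\alpha=(1-\varepsilon)\sqrt\Lambda$ satisfies the hypotheses of Theorem 2. Since $k_0\lfloor k/k_0\rfloor/k\to1$, that theorem gives

$$
\mathcal R\ge(1-\varepsilon)^2k\Lambda\,(\gamma_*-\varepsilon-o(1)).
$$

Together with (5), this proves the lower bound. If $\Psi^a=0$, then $\mu$ can be a point mass, so the bound holds for $\mathcal R^{da}$ as well.

Theorem 3 gives the upper bound when $\hat w^2\ge E^{7/8}$. Along a subsequence with $\hat w^2<E^{7/8}$, we have $\Lambda=\hat w^2$ and $(w_*,E_*)=(1,\infty)$. By (2),

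$$
\mathcal R\le\mathcal R^b\le\Gamma(k,\hat w,\infty)\le k\Lambda\gamma_*.
$$

Take a fixed list with budget $k_0$ that nearly attains $\gamma(1,\infty)$. Scale it by $\hat w$ and repeat it $\lfloor k/k_0\rfloor$ times. All its times are eventually silent, so $\Gamma(k,\hat w,E)\ge k\Lambda(\gamma_*-o(1))$. ∎

To first order, the noise and the horizon thus affect the controller only by delaying its response until the signature energy exceeds $2\log(T/k)$. After that point it performs as if it observed the attack exactly.

### A. Lower bound for all policies

**Theorem 2.** *Let Assumption 1 hold. Fix $\varepsilon\in(0,1)$, $E_0<\infty$, and a finitely supported prior $\mu$ on lists with at most $k_0$ nonzero entries, each of norm at most $w_0$. Suppose that $k\ge k_0$ and that $\alpha>0$ satisfies $\alpha w_0\le\hat w$ and $\alpha^2E_0\le(1-\varepsilon)E$. Then, uniformly in $\alpha$ as $T/k\to\infty$,*

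$$
\mathcal R\ge\alpha^2\lfloor k/k_0\rfloor\big(\Gamma(\mu,E_0)-o(1)\big).
$$

*If $\mu$ is a point mass, the same bound holds for $\mathcal R^{da}$.*

*Proof.* We place each episode at a random location, in the spirit of the sparse priors of [14]. Silence refers to the unscaled patterns and the level $E_0$.

*The prior.* Pad all lists with zero patterns to a common length $n_0$. Fix $\ell$ so large that all patterns are supported in $[1,\ell]$. A *slot* is an interval of $3\ell$ times, labeled by local times $-\ell+1,\dots,2\ell$. Inside $[1,T-1]$, form $n_0\lfloor k/k_0\rfloor$ consecutive *frames*, each consisting of

$$
N=\lfloor (T-1)/(3\ell n_0k)\rfloor
$$

slots. Draw $\lfloor k/k_0\rfloor$ independent lists from $\mu$ and assign their patterns to the frames in order. Multiply each pattern by $\alpha$ and put it in an independent, uniformly chosen slot of its frame. The resulting $d$ is admissible. If $\mu$ is a point mass, its ordered list of values is deterministic.

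Form $\theta^\circ$ from $\Psi d$ by cutting off the response to each pattern outside its own slot. By (3),

$$
\|\Psi d-\theta^\circ\|^2\lesssim\alpha^2w_0^2k\rho^\ell. \tag{6}
$$

We bound $\mathbb E\|a-\theta^\circ\|^2$ from below for an arbitrary policy.

Decompose $\Gamma(\mu,E_0)=\sum_{j,t}(s_{j,t}+l_{j,t})$. Here $s_{j,t}$ is the expectation of $\|(\Psi d^j)_t\|^2$ on the event that $t$ is silent. The term $l_{j,t}$ is the expected squared error of the conditional mean on the event that $t$ is loud.

*Loud times.* Fix one of the drawn lists. Condition on $z$, the seed, all slot choices, and the other lists. The action at local time $t$ in the slot of $d^j$ is then a function of $d^1,\dots,d^{j-1}$ and the entries of $d^j$ up to $t$. Its expected loss on the loud event is therefore at least $\alpha^2l_{j,t}$.

*Silent times and empty slots.* Fix a frame. Condition on all patterns and on all slot choices except the choice $U$ in this frame. Let $\theta$ be the vector of targets $\alpha(\Psi d^j)_t$ at the silent local times. We may assume $\theta\ne0$. Let $b_i$ be the vector of actions at these local times in slot $i$. For fixed $\delta\in(0,1)$, put $\mathcal A_i=\{\|b_i\|>\delta\|\theta\|\}$.

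Let $\mathbb P_i$ be the law of the observations and seed given $U=i$, and let $\mathbb P_0$ be their law with this pattern removed. Up to the last silent time of slot $i$, these laws differ by a Gaussian mean shift of squared norm $e\le(1-\varepsilon)E$. Under $\mathbb P_i$ the log-likelihood ratio is $\mathcal N(e/2,e)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)E/2$ with probability at most $16/(\varepsilon^2E)$. A change of measure, as in [11], gives

$$
\mathbb P_i(\mathcal A_i)\le(T/k)^{1-\varepsilon/2}\,\mathbb P_0(\mathcal A_i)+16/(\varepsilon^2E). \tag{7}
$$

If $U>i$, then $\theta^\circ$ vanishes on slot $i$ and, by causality, $b_i$ has its $\mathbb P_0$ law. If $U=i$ and $\mathcal A_i$ fails, the loss at silent times is at least $(1-\delta)^2\|\theta\|^2$. The expected loss over empty slots and silent times is thus at least

$$
\|\theta\|^2\sum_{i\le(1-\delta)N}\Big[\delta^3\,\mathbb P_0(\mathcal A_i)+\frac{(1-\delta)^2}{N}\big(1-\mathbb P_i(\mathcal A_i)\big)\Big].
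$$

Eventually $(T/k)^{1-\varepsilon/2}\le\delta^3N$. By (7), the last display is then at least $((1-\delta)^3-o(1))\|\theta\|^2$.

*Conclusion.* The two estimates concern disjoint sets of times, so

$$
\mathbb E\|a-\theta^\circ\|^2\ge\alpha^2\lfloor k/k_0\rfloor\big((1-\delta)^3-o(1)\big)\sum_j\sum_{t=-\ell+1}^{2\ell}(s_{j,t}+l_{j,t}).
$$

Combine this with (2), (6) and Minkowski's inequality. Then let $\delta\to0$ and $\ell\to\infty$. ∎

### B. Upper bound for the alarm policy

Using $\tilde d$ at every step would cost order $T$, so the policy consults it only after an alarm. The alarm must have a sharp threshold, and it must ignore the tails of earlier attacks, however large they are. A parity check [10] achieves both. Randomizing the block boundaries prevents the adversary from exploiting them.

Set

$$
W=\lceil E^{1/2}\rceil,\qquad \kappa=E^{1/8},\qquad \bar E=E^{9/8},\qquad E^+=\big(\sqrt E+E^{2/5}\big)^2 .
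$$

Fix a strategy $\sigma$ for the game $(k,\hat w,E^+)$ with worst-case loss at most $\Gamma(k,\hat w,E^+)+1$. The **alarm policy** has four parts.

1. **Blocks.** Partition $\mathbb Z$ into intervals of length $W$, with a uniformly random offset.

2. **Estimates.** Set $\hat d_t=0$ if $\|\tilde d_t\|\le\kappa$. Otherwise let $\hat d_t$ be a point of $\{w\in\mathbb Z^q:\|w\|\le\hat w\}$ nearest to $\tilde d_t$.

3. **Alarm.** In a block $I$ starting at $b$, let $\chi_t$ be the distance from $(\nu_b,\dots,\nu_t)$ to the space of free responses
$$
\mathcal O=\big\{(S^{-1/2}CAF^i\xi)_{i=0}^{t-b}:\xi\in\mathbb R^n\big\}.
$$
The alarm time $\tau_I$ is the first $t\in I$ with $\chi_t>\sqrt E+E^{3/8}$ or $\|\hat d^I\|_{\le t}^2>\bar E$. If there is none, put $\tau_I=\infty$ and $a^I=0$.

4. **Response.** In an alarmed block, let $\bar d^I=\hat d^I$ if $\|\Phi\hat d^I\|_{\le\tau_I-1}^2\le E^+$. Otherwise let $\bar d^I$ be $\hat d^I$ with its entries before $\tau_I$ deleted. Present $\bar d^I$ to $\sigma$ as the next episode, with $b$ as local time $1$. Let $a^I_t$ be zero before $\tau_I$, the action of $\sigma$ on the rest of $I$, and $(\Psi^c\bar d^I)_t$ after $I$. Once more than $k$ nonzero entries have been presented in total, use $(\Psi^c\bar d^I)_t$ in place of the action of $\sigma$.

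The policy plays $a=\sum_Ia^I$. It is causal. It is also measurable, because rounding restricts $\sigma$ to countably many inputs.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $E$ be sufficiently large, and let $\hat w^2\ge E^{7/8}$. If $\Psi\neq0$, then for every admissible $d$ the alarm policy has regret at most*

$$
\big(1+O(E^{-1/16})\big)\,\Gamma(k,\hat w,E).
$$

*Proof.* We consider the at most $T$ blocks that meet $[1,T]$. For $t\le0$ set $\nu_t=z_t=\eta_t=0$. Complete the last block with fresh noise and no attacks. By (2), it suffices to bound $\mathbb E\|a-\Psi d\|^2$.

Rounding $d_t$ toward zero gives a feasible lattice point within distance $\sqrt q\le\kappa$. Considering both cases in part 2 of the policy, we obtain

$$
\|\hat d_t-d_t\|\le2\|\eta_t\|+\kappa\,\mathbf 1\{d_t\ne0\}. \tag{8}
$$

Put $\ell=\lceil\kappa\rceil$. We call a block:

- *attacked* if $d^I\ne0$;
- *false* if it is alarmed but not attacked;
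- *good* if it is attacked, $d$ vanishes on its first $\ell$ times, $\|z\|_I\le E^{3/8}$, and $\max_{t\in I}\|\eta_t\|\le\kappa$;
- *bad* if it is attacked but not good.

Let $Y$ count the times in attacked or false blocks at which $d_t=0\ne\hat d_t$.

*Step 1: rare events.* In an unattacked block, $\nu-z$ is a free response. Hence $\chi_t\le\|z\|_I$, and (8) gives $\|\hat d^I\|\le2\|\eta\|_I$. Since $\mathbb E\|z\|_I\lesssim E^{1/4}$, Gaussian concentration and (4) bound the alarm probability by

$$
e^{-(\sqrt E+1)^2/2}+e^{-c\bar E}\le2(k/T)e^{-\sqrt E}.
$$

Thus $\mathbb E\,\#\{\text{false}\}\le2ke^{-\sqrt E}$. Splitting according to whether $\|\eta\|_I^2\le\bar E$ and using (4) again gives

$$
\mathbb E\sum_{I\text{ false}}\|\eta\|_I^2\lesssim k. \tag{9}
$$

There are at most $k$ attacked blocks. Each attack lies in the first $\ell$ times of its block with probability $\ell/W$. Given the offset, the two noise conditions for a good block fail with probability $O(We^{-c\kappa^2})$. Also, $d_t=0\neq\hat d_t$ requires $\|\eta_t\|>\kappa$. Therefore

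$$
\mathbb E\,\#\{\text{bad}\}\lesssim kE^{-3/8},\qquad
\mathbb EY\lesssim kW\big(e^{-c\kappa^2}+e^{-\sqrt E}\big)\lesssim kE^{-2}. \tag{10}
$$

*Step 2: good blocks are silent before the alarm.* By Cayley–Hamilton, every free response $v$ satisfies $\|v_i\|\lesssim\rho^i\|v\|_{[0,n-1]}$. In a good block, $\Phi d^I$ vanishes on the first $\ell\ge n$ times. Its projection onto $\mathcal O$ therefore has norm $O(\rho^\ell)\|\Phi d^I\|_{\le t}$.

On $[b,t]$, the sequence $\nu$ is the sum of $\Phi d^I$, $z$, and a free response. For $t\in I$ with $t<\tau_I$, it follows that

$$
(1-O(\rho^\ell))\|\Phi d^I\|_{\le t}\le\chi_t+\|z\|_I\le\sqrt E+2E^{3/8}.
$$

By (8), $\|\hat d^I-d^I\|\le3\kappa\sqrt W\lesssim E^{3/8}$. Hence

$$
\|\Phi\hat d^I\|_{\le t}\le\sqrt E+O(E^{3/8})\le\sqrt{E^+}.
$$

For the analysis, set $\bar d^I=\hat d^I$ in unalarmed good blocks and $\bar d^I=0$ in all other unalarmed blocks. We now know that $\bar d^I=\hat d^I$ in every good block. Moreover, in every block, the times $t\in I$ with $t<\tau_I$ are silent for $\bar d^I$ at level $E^+$.

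With $\bar d=\sum_I\bar d^I$ and $e^I=a^I-\Psi\bar d^I$, write

$$
a-\Psi d=\Psi(\bar d-d)+\sum_Ie^I\mathbf 1_{\mathbb Z\setminus I}+\sum_Ie^I\mathbf 1_I. \tag{11}
$$

We bound these three terms in turn.

*Step 3: estimation error.* Both $\bar d$ and $d$ vanish on blocks that are neither attacked nor false. On the other blocks, (8) gives $\|\hat d^I-d^I\|^2\lesssim\|\eta\|_I^2+\kappa^2|d^I|$. Deleted entries precede the alarm, so $\|\bar d^I-\hat d^I\|^2\le\bar E$, and this difference vanishes in good blocks. By (4) and Step 1,

$$
\mathbb E\|\Psi(\bar d-d)\|^2\lesssim k\big(W+\kappa^2+\bar EE^{-3/8}\big)\lesssim kE^{3/4}.
$$

*Step 4: error outside the blocks.* Before $I$, we have $e^I=-\Psi^a\bar d^I$. This vanishes unless $\Psi^a\neq0$, in which case $\|\bar d_j\|^2\le\Lambda$. After $I$, the error is zero if $I$ is alarmed. Otherwise it is $-\Psi^c\bar d^I$, and then $\|\bar d^I\|^2\le\bar E$.

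Let $\Delta_j$ be the distance from $j$ to the nearer end of its block. For each fixed $j$ we have $\mathbb E\rho^{\Delta_j}\lesssim1/W$. By (3) and (10), the second term of (11) has expected squared norm

$$
\lesssim(\Lambda+\bar E)\,\mathbb E\sum_{j:\bar d_j\ne0}\rho^{\Delta_j}
\lesssim(\Lambda+\bar E)(k/W+\mathbb EY)\lesssim k\big(\Lambda E^{-1/2}+E^{5/8}\big).
$$

*Step 5: error inside the blocks.* List the patterns of the alarmed blocks chronologically, and append those of the unalarmed good blocks. This list has at most $k+Y$ nonzero entries. Order the positions $(I,t)$, $t\in I$, as in the list, and erase every nonzero entry after the $k$th. What remains is a legal list for $\sigma$. Let $h^I$ be the erased part of $\bar d^I$.

At positions before the first erased entry, $a^I_t$ equals the action of $\sigma$ on the legal list. This holds by construction for $t\ge\tau_I$. For $t<\tau_I$, both actions vanish by Step 2. At these positions, $e^I_t$ is therefore the error of $\sigma$ minus $(\Psi^ah^I)_t$.

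At all remaining positions,

$$
e^I_t=-(\Psi^ah^I)_t-(\Psi^c\bar d^I)_t\,\mathbf 1\{t<\tau_I\}.
$$

The last term has squared norm $O(\bar E)$ per block. It occurs only in the at most $Y$ blocks that contain an erased entry. Also $\sum_I\|\Psi^ah^I\|^2\lesssim\Lambda Y$. Since the blocks are disjoint,

$$
\Big\|\sum_Ie^I\mathbf 1_I\Big\|\le\sqrt{\Gamma(k,\hat w,E^+)+1}+O\Big(\sqrt{(\Lambda+\bar E)Y}\Big).
$$

*Conclusion.* Insert Steps 3–5 into (11), and use (10) and $\Lambda\ge E^{7/8}$. Minkowski's inequality gives

$$
\big(\mathbb E\|a-\Psi d\|^2\big)^{1/2}\le\sqrt{\Gamma(k,\hat w,E^+)}+O\big(E^{-1/16}\sqrt{k\Lambda}\big).
$$

Lemma 3(1) gives $\Gamma(k,\hat w,E^+)\le(E^+/E)\,\Gamma(k,\hat w,E)$, where $E^+/E=1+O(E^{-1/10})$. Lemma 3(4) absorbs the last term. ∎

## V. The Blind and Disturbance-aware Policies

We now identify two regimes in which the controller's strategy in the game is explicit.

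### A. Small disturbances

**Theorem 4.** *Let Assumption 1 hold. If $T/k\to\infty$ and $\hat w^2=o(\log(T/k))$, then each of $\mathcal R^{da}$, $\mathcal R$ and $\mathcal R^b$ equals $(1+o(1))\,\hat w^2\,\Gamma(k,1,\infty)$.*

*Proof.* We may assume that $\Psi\ne0$, and that $k$ is constant or tends to infinity. Define $\gamma_*=\gamma(1,\infty)\in(0,\|\Psi\|^2]$ as in the proof of Theorem 1. By (2),

$$
\mathcal R^b\le\hat w^2\Gamma(k,1,\infty)\le k\hat w^2\gamma_*.
$$

Fix $\varepsilon\in(0,1)$. Choose one list with budget $k_0$, entries of norm at most one, and $\sum_j\|\Psi d^j\|^2\ge k_0(\gamma_*-\varepsilon)$. Take $k_0=k$ if $k$ is constant. Choose $E_0$ so large that all times of this list are silent. Theorem 2 with $\alpha=\hat w$ gives $\mathcal R^{da}\ge k\hat w^2(\gamma_*-\varepsilon-o(1))$. ∎

Theorem 4 covers the scaling studied in [2], where $\hat w$ is fixed and $k=o(T)$. With state feedback, any fixed nondegenerate Gaussian process noise makes the blind policy asymptotically minimax, including the constant. Its worst-case regret is of order $k\hat w^2$ whenever $\Psi\ne0$.

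### B. Sensor attacks of unlimited size

Let $G=0$, so that $\Psi^a=0$ and the offline cost is the attack-free LQG cost. Define

$$
g(m)=\sup\big\{\|\Psi d\|_{\le t}^2:\ t\ge1,\ |d|\le m,\ \|\Phi d\|_{\le t}\le1\big\},
$$

where $d$ ranges over patterns, and

$$
\bar g(k)=\max_{m_1+m_2+\dots\le k}\ \sum_ig(m_i).
$$

The quantity $g(m)$ is a time-sparse, finite-horizon version of the output-to-output gain of [7].

**Theorem 5.** *Let Assumption 1 hold, with $G=0$, $H$ of full column rank, $\Psi\ne0$ and $\hat w=\infty$. Suppose that $A$ is stable or that $k$ is bounded. As $T/k\to\infty$, the following hold.*

1. *Both $\mathcal R$ and $\mathcal R^{da}$ equal $(2+o(1))\,\bar g(k)\log(T/k)$.*
2. *If $A$ is stable and $k\to\infty$, both equal*
$$
(2+o(1))\Big(\max_{m\ge1}\frac{g(m)}m\Big)\,k\log(T/k).
$$
3. *A policy that is told the attack times as they occur, but not the values, can achieve regret $O(k)$.*
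4. *Every affine policy, possibly time-varying, has worst-case regret $\gtrsim T$.*

*Proof.* Assumption 2 holds. By Lemma 3(2), the supremum of the loss over episodes with at most $m$ nonzero entries is $Eg(m)$. Hence $\Gamma(k,\infty,E)=E\bar g(k)$, and Theorem 1 gives item 1.

If $A$ is stable, Lemma 2 shows that $g$ is bounded. Thus $g(m)/m$ attains its maximum at some $m_*$. We have

$$
\lfloor k/m_*\rfloor\, g(m_*)\le\bar g(k)\le k\,g(m_*)/m_*,
$$

which gives item 2.

For item 3, let $D$ be the set of attack times and play $a=\Psi(\tilde d\,\mathbf 1_D)$. By (2) and (4), the regret is at most $\|\Psi\|^2\sum_{t\in D}\mathbb E\|\eta_t\|^2\lesssim k$.

For item 4, write $a_t=\mathcal L_t\nu+a_t^0$. Finite regret against single attacks of every size forces $\mathcal L_t\Phi d=(\Psi d)_t$ for every impulse $d$. Let $\Psi_i$ be a nonzero coefficient of the impulse response of $\Psi$. Then $\|\mathcal L_t\|\ge\|\Psi_i\|/\|\Phi\|$ for $i<t<T$. The regret at $d=0$ is at least $\sum_t\|\mathcal L_t\|^2\gtrsim T$. ∎

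Here the alarm policy is explicit: after an alarm, it cancels the estimated effect of the attack on the control input. In the regime of item 2, an asymptotically worst adversary repeats one pattern of $m_*$ attacks at random times, scaled to sit just below the threshold.

## VI. Examples

**Corrupted state measurements.** Let $C=H=\mathrm{Id}$, $G=0$, $V=0$ and $\Omega\succ0$. Then

$$
(\Phi d)_t=\Omega^{-1/2}(d_t-Ad_{t-1}),\qquad(\Psi d)_t=-M^{1/2}Kd_t .
$$

Let $\mathcal T_m$ be the block lower triangular matrix with blocks $M^{1/2}KA^{i-j}\Omega^{1/2}$, $1\le j\le i\le m$. On the first $i$ times of a maximal run of consecutive attacks, $\Psi d=-\mathcal T_i\Phi d$. Outside the runs, $\Psi d=0$. Summing over runs gives $g(m)\le\|\mathcal T_m\|^2$, and an attack on $[1,m]$ attains equality. Hence

$$
g(m)=\|\mathcal T_m\|^2 .
$$

The constant in Theorem 5 is therefore obtained from $k$ singular value computations and a knapsack recursion. For a scalar plant with $|A|>1$, it satisfies $\bar g(k)\ge MK^2\Omega A^{2k-2}$.

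**Two process disturbances.** Take a scalar plant with $C=G=\Omega=1$, $H=V=0$ and $k=2$. Suppose that $\varrho=A-BK\in(0,1)$ and $\beta=BP/\sqrt M\ne0$. A pattern with entries $w_1,w_2$ placed $i$ steps apart costs the zero strategy

$$
\beta^2\,\frac{w_1^2+w_2^2+2\varrho^iw_1w_2}{1-\varrho^2}.
$$

The maximum is $2\beta^2\hat w^2/(1-\varrho)$, attained at $w_1=w_2=\hat w$ and $i=1$. If $\hat w^2\le E$, this entire loss occurs at silent times, so the blind policy is asymptotically minimax.

Now let $\hat w^2\ge(1+\varepsilon)E$ for fixed $\varepsilon>0$. When the first entry $w_1$ of an episode is loud, play $\delta\beta w_1$ for that one step. For small fixed $\delta>0$, this lowers the worst loss over adjacent pairs with a loud first entry by $(2\delta-\delta^2)\beta^2\hat w^2$. All other lists were already below the maximum by a fixed multiple of $\hat w^2$, and their loss changes by $O(\delta\hat w^2)$.

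By Theorem 1, the blind policy is then suboptimal by a constant factor. In this example the transition occurs exactly at $\hat w^2\sim2\log T$.

## VII. Conclusion

Under a left-invertibility condition, the minimax regret of steady-state LQG control against rare oblivious attacks is asymptotically the value of a noise-free game with a dead zone of energy $2\log(T/k)$. The blind policy is asymptotically optimal for disturbances well below this scale. For unbounded sensor attacks, an alarm policy attains an explicit optimal constant, and advance knowledge of the attack values does not improve it.

Three problems remain open. We have not treated adversaries that react to the noise. Our upper bound for large attacks does not cover a growing $k$ on channels without a stable inverse. Finally, we give no efficient method for solving the game for general process disturbances.
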